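\documentclass[12pt]{article}

\usepackage{amsfonts, amsthm, amssymb, amsmath}
\usepackage{hyperref}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\text{\rm tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Quantum Kernel Method under an Arbitrary Noise Channel: Learning from Pure States and Recovering Them Have Polynomially Related Copy Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The quantum kernel method is known to tolerate global depolarizing noise on its feature states. We ask which other noise it tolerates. We assume that the noise is a known channel acting independently on each copy of a state and that later operations are ideal, and we count copies rather than gates. Suppose that $k$ noisy copies per state suffice to learn to tell apart any two unknown orthogonal pure states. We prove that $\poly(k,1/\epsilon)$ noisy copies of any unknown pure state can then be converted into one copy that is $\epsilon$-close to the noiseless state. The polynomial depends neither on the channel nor on the dimension, and the result extends to states of bounded rank. Thus, for pure feature states accessed only through noisy copies, the noiseless generalization bound is attainable at polynomial cost exactly when the noise can be physically undone at polynomial cost. For local depolarizing noise of fixed rate $p$ on $n$ qubits we find the exact order of this cost: $\Theta(\gamma^n)$ copies, with $\gamma=(1-p/2)/(1-p)^2$, are necessary and sufficient to recover an arbitrary state to a small constant error in the Hilbert--Schmidt norm.
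\end{abstract}

\section{Introduction}

The quantum kernel method~\cite{SK19, Hav19} represents each data point $x$ by a state $\rho_x$ on $\bbC^D$. The function to be learned is $f(x)=\tr(\rho_xO)$, for an unknown observable with $\|O\|\leq 1$. From independent samples $x_1,\dots,x_N$ and their labels $\bfy=(f(x_1),\dots,f(x_N))^T$, one forms the \emph{kernel matrix} $K_{ij}=\tr(\rho_{x_i}\rho_{x_j})$ and the hypothesis
\begin{align}\label{eq:h}
h(x)=\min\Big\{1,\ \max\Big\{-1,\ \sum_{i,j}\tr(\rho_x\rho_{x_i})\,(K+\lambda I)^{-1}_{ij}\,y_j\Big\}\Big\},
\end{align}
where $\lambda>0$ is a regularization parameter. Without noise, its performance is described by the following theorem of Huang et al., which we quote in the simplified form given by Beigi.

\begin{theorem}\label{thm:huang} \emph{\cite{Huang21, Beigi22}}
Let $\lambda'=\max\{1,\lambda\}$. With probability at least $1-\delta$ over the samples,
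\begin{align}\label{eq:gen}
\E_x\big[|h(x)-f(x)|\big]\leq \mathcal O\left(\sqrt{\frac{\lambda'\,\bfy^T(K+\lambda I)^{-1}\bfy}{N}}+\sqrt{\frac{\log (2/\delta)}{N}}\right).
\end{align}
\end{theorem}

In an experiment the overlaps in~\eqref{eq:h} are estimated by SWAP-tests, and the available states are $\cN(\rho_x)$ for some noise channel $\cN$. Improving on~\cite{Wang21}, Beigi~\cite{Beigi22} showed that for the global depolarizing channel $\cN(\rho)=(1-p)\rho+pI/D$, the bound~\eqref{eq:gen} survives up to a factor $1/(1-p)$ with polynomially many SWAP-tests. He suggested that other noise models can be treated similarly.

Some noise models, however, are much more harmful. Local noise makes quantum kernels concentrate exponentially~\cite{TWCH22}, and makes purity testing with two-copy measurements exponentially expensive~\cite{CGK25}. Cotler, Gong and Kannan~\cite{CGK25} also give an example in which a hidden error-correcting code rescues the SWAP-test, and they argue that some structure of this kind is needed. This leaves a basic question: for which channels $\cN$ can \emph{some} learner, not necessarily based on SWAP-tests, attain~\eqref{eq:gen} with a reasonable number of noisy copies?

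\section{Our contribution}

Throughout, $\cN$ is a known channel between finite-dimensional systems, with input dimension $D\geq 2$. It does not depend on $x$, and it acts independently on each copy. The learner sees a data point only through copies of $\cN(\rho_x)$ and, in training, its label. It may apply ideal joint operations to the copies, and we count only the number of copies.

One way to deal with noise is to undo it, that is, to turn many copies of $\cN(\rho)$ into one good copy of $\rho$. This seems to be far more than learning requires, since a learner only has to output a number. We show that, up to a polynomial, it is required even for the simplest learning problem.

Let $\alpha,\beta$ be unknown states of rank at most $R$ with orthogonal supports, and let $\chi\in\{\alpha,\beta\}$. Define $k_R(\cN)$ as the least $k$ for which a single measurement on
\begin{align}\label{eq:task}
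\cN(\alpha)^{\otimes k}\otimes\cN(\beta)^{\otimes k}\otimes\cN(\chi)^{\otimes k}
\end{align}
decides whether $\chi=\alpha$ or $\chi=\beta$ with success probability at least $2/3$, for all such $\alpha,\beta,\chi$. This is classification with two perfectly separated classes, each consisting of one state. The usual setting of pure feature states is $R=1$.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\cN$ be any channel with $k=k_R(\cN)<\infty$, and let $0<\epsilon<1$. Then there are $m\leq(2kR/\epsilon)^C$ and a channel $\cR$ such that
\begin{align}\label{eq:recover}
\big\|\cR\big(\cN(\rho)^{\otimes m}\big)-\rho\big\|_1\leq\epsilon\qquad\text{for all states $\rho$ of rank at most $R$.}
\end{align}
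Conversely, if~\eqref{eq:recover} holds for some $m$ and $\cR$ with $\epsilon=1/(10R)$, then $k_R(\cN)=\mathcal O(R^2m)$.
\end{theorem}

The dimension does not appear in this theorem, and $\cN$ need not be invertible. In particular, if overlaps of all pure states can be estimated through $\cN$ to a small constant accuracy with polynomially many copies, then \emph{every} algorithm that uses polynomially many clean copies of pure states can be run with polynomially many noisy ones.

For local depolarizing noise there is no polynomial loss. Classification and recovery have the same order of complexity, and we can compute it.

\begin{theorem}\label{thm:local}
Fix $0<p<1$, and let $\cN$ apply $\rho\mapsto(1-p)\rho+pI/2$ to each of $n$ qubits. Let
$$\gamma=\frac{1-p/2}{(1-p)^2}.$$
There is $C_p$, depending only on $p$, such that for all $n$ and $0<\epsilon<1$ there are $m\leq(2/\epsilon)^{C_p}\gamma^n$ and a channel $\cR$ with
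$$\big\|\cR\big(\cN(\rho)^{\otimes m}\big)-\rho\big\|_2\leq\epsilon\qquad\text{for all states $\rho$, of any rank.}$$
Conversely, any such channel with $\epsilon\leq1/3$ has $m\geq\gamma^n/18$. Moreover, $k_1(\cN)\geq\gamma^n/18$.
\end{theorem}

The Hilbert--Schmidt norm is the norm of the feature space. For pure $\rho$ the theorem gives fidelity at least $1-\epsilon$. We can now answer the question of the introduction.

\begin{corollary}\label{cor:kernel}
\emph{(i)} For any channel $\cN$ and feature states of rank at most $R$, the noiseless bound~\eqref{eq:gen} is attained with the same $N$ labels, using $\poly(k_R(\cN),R,N,1/\lambda)\log(2/\delta)$ noisy copies for training and for each prediction. The expectation in~\eqref{eq:gen} then includes the measurement outcomes at prediction time.

\emph{(ii)} For the noise of Theorem~\ref{thm:local} and feature states of any rank, $\gamma^n\poly(N,1/\lambda)\log(2/\delta)$ copies suffice, with a polynomial that depends on $p$.

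\emph{(iii)} Consider the problems in which $\rho_x$ takes two orthogonal values of rank at most $R$, equally likely and labelled $\pm1$. A learner with expected error at most $1/6$ on all of them needs at least $k_R(\cN)$ copies in total for training and one prediction.
\end{corollary}

In the problems of part (iii) we have $\bfy^T(K+\lambda I)^{-1}\bfy\leq\|O\|_2^2\leq2R$, where $O$ is the difference of the two support projections. So part (iii) applies to any learner that attains~\eqref{eq:gen}, with $\lambda=1$ and a small constant $\delta$, once $N$ is a large enough multiple of $R$.

Let us compare these results with earlier work. Probabilistic error cancellation~\cite{TBG17} and its nonlinear extension~\cite{Zhao23} recover expectation values, not states. Purity amplification~\cite{CEM99, LTHC26, SSW26} outputs an eigenvector of $\cN(\rho)$. This is the right state for global depolarizing noise, but not for general noise~\cite{Koczor21}. The closest result is that of Wei et al.~\cite{Wei23}, who recover noiseless states for invertible $\cN$ by exponentiating $\cN^{-1}$. Their cost is governed by the squared norm of the partially transposed Choi matrix of $\cN^{-1}$. For local depolarizing noise this quantity is $\big(\frac{1+p/2}{1-p}\big)^{2n}$, which is also the overhead of probabilistic error cancellation. It equals $e^{(3p+\mathcal O(p^2))n}$, whereas $\gamma^n=e^{(3p/2+\mathcal O(p^2))n}$. Hayden and Winter~\cite{HW12} study channels that preserve the distinguishability of pairs of pure states; there, unlike in~\eqref{eq:task}, the measurement may depend on the states.

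\section{Two lemmas}

Following the idea behind density matrix exponentiation~\cite{LMR14}, we use copies of an unknown state $\omega$ to act on another system, the \emph{probe}. Let $H$ be an operator on the probe and some copies of $\omega$. Let $\Omega$ be the isometry that appends a purification of these copies to the probe, and define
$$\av H=\Omega^\dagger H\Omega,\qquad \|H\|_\omega=\|H\Omega\|=\|\av{H^\dagger H}\|^{1/2}.$$
Thus $\av H$ is an operator on the probe, and $\|\av H\|\leq\|H\|_\omega$. For example, the swap operator $S$ has $\av S=\omega$. If $H$ and $H'$ share the probe but use disjoint groups of copies, then $\av{HH'}=\av H\av{H'}$. Hence the average $\bar H$ of $m$ versions of a hermitian $H$ on disjoint groups satisfies, for every $X\succeq0$ on the probe,
\begin{align}\label{eq:average}
\av{\bar HX\bar H}\preceq\av HX\av H+\frac1m\av{HXH},\qquad\|\bar H-\av H\|_\omega\leq\frac{\|H\|_\omega}{\sqrt m}.
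\end{align}

\begin{lemma}\label{lem:calculus}
Let $H$ be hermitian, let $Y$ be a hermitian operator on the probe, and let $\varphi$ be a real $C^2$ function supported in $[-3,3]$. Then
$$\|\varphi(H)-\varphi(Y)\|_\omega=\mathcal O\big(\|\varphi''\|_\infty\|H-Y\|_\omega\big).$$
If $|\varphi|\leq1$, the Kraus operator $\varphi(H)$ maps a probe state $\sigma$ to an unnormalized state whose distance from $\varphi(Y)\sigma\varphi(Y)$ in trace norm obeys the same bound.
\end{lemma}

\begin{proof}
The identity $e^{iuH}-e^{iuY}=i\int_0^ue^{i(u-v)H}(H-Y)e^{ivY}dv$ gives $\|e^{iuH}-e^{iuY}\|_\omega\leq|u|\,\|H-Y\|_\omega$. Integrate against the Fourier transform $\hat\varphi$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\int|u\hat\varphi(u)|du=\mathcal O(\|\varphi''\|_\infty)$. The last claim follows by applying both operators to a purification of $\sigma$.
\end{proof}

All cutoff functions below are $C^2$ and supported in $[-3,3]$. We choose them with second derivatives polynomial in the inverse lengths of the intervals that define them.

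The second lemma says that whenever copies of $\omega$ allow us to \emph{test} a state, they allow us to \emph{prepare} a state that does nearly as well as possible in the test. For diagonal tests, statements of this kind follow from quantum threshold search~\cite{BO21}. We combine the chain rule argument of information-theoretic de Finetti theorems~\cite{BH13} with the following result.

\begin{theorem}\label{thm:FR} \emph{\cite{FR15}}
For every state $\pi_{ABX}$ there is a channel $\mathcal T$ from $B$ to $BX$ with $\|\pi_{ABX}-\mathcal T(\pi_{AB})\|_1\leq2\sqrt{I(A:X|B)}$, where the conditional mutual information is in nats.
\end{theorem}

\begin{lemma}\label{lem:search}
Let $G$ be a hermitian operator on a $d$-dimensional probe and one copy of $\omega$. For every $L$ there is a channel $\mathcal T$ such that, for all states $\omega$,
$$\tr\big[\mathcal T(\omega^{\otimes L})\av G\big]\geq\lambda_{\max}(\av G)-\|G\|\sqrt{8\ln d/L}.$$
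\end{lemma}

\begin{proof}
Fix a finitely supported distribution of $\omega$. Let $\chi_\omega$ be a top eigenstate of $\av G$, and consider the state $\E[\chi_\omega\otimes\omega^{\otimes L}]$ on $XB_1\cdots B_L$. By the chain rule,
$$\sum_{j=1}^LI(X:B_j|B_1\cdots B_{j-1})=I(X:B_1\cdots B_L)\leq2\ln d,$$
so some term is at most $2\ln d/L$. Apply Theorem~\ref{thm:FR} to this term and discard $B_1\cdots B_{j-1}$. We get a channel $\mathcal T$ with
$$\big\|\E[\mathcal T(\omega^{\otimes(j-1)})\otimes\omega]-\E[\chi_\omega\otimes\omega]\big\|_1\leq\sqrt{8\ln d/L}.$$
Taking the expectation of $G$ proves the inequality on average over $\omega$. The inequality is affine in $\mathcal T$, and the channels on $L$ copies form a compact convex set. So by the minimax theorem, for any finite set of states there is one channel that works for all of them. By compactness, one channel works for all states.
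\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

For the converse part, note that $\tr(\alpha\chi)$ is either $0$ or at least $1/R$. Replacing the states by recovered copies changes it by at most $1/(5R)$, so $\mathcal O(R^2)$ SWAP-tests decide between the two cases.

The direct part has three steps. We first show that a classifier forces a weak form of error correction. This confines $\rho$ to an unknown subspace of polynomial dimension. Next we obtain the ability to prepare any state in that subspace. Finally we use the classifier to search the subspace for $\rho$.

\begin{lemma}\label{lem:weak}
There is a channel $\cR_0$, acting on a single copy, such that $\cR_0\cN(\rho)\succeq s\rho$ for all states $\rho$. Here $s=c/k^4$, and $c>0$ is a universal constant.
\end{lemma}

\begin{proof}
For a state $\sigma$ with purification $|\sigma\rangle$, consider the entanglement fidelity
$$F(\sigma,\cR)=\langle\sigma|(\cR\cN\otimes\mathrm{id})(|\sigma\rangle\langle\sigma|)|\sigma\rangle=\sum_i|\tr(\sigma E_i)|^2,$$
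where the $E_i$ are Kraus operators of $\cR\cN$. Fix $\sigma$ and let $u=\max_{\cR}F(\sigma,\cR)^{1/2}$. We will show that $k^2u$ is at least a positive constant. We may assume that $k^2u\leq1$.

Let $\Theta\succeq0$ act on $j$ copies of $\bbC^D$, and let $S_i$ swap systems $i$ and $j+1$. We claim that
\begin{align}\label{eq:swap}
\big\|\cN^{\otimes(j+1)}\big(S_i(\Theta\otimes\sigma)\big)\big\|_1\leq u\,\tr\,\Theta.
\end{align}
Since channels contract the trace norm, it suffices to prove this with $\cN$ applied to the last system only. We may also take $\tr\,\Theta=1$. Let $V$ be a Stinespring isometry of $\cN$, and let $|\Phi\rangle=|\Theta\rangle|\sigma\rangle$ be a product of purifications. For a suitable unitary $U$ on the first $j$ systems and the output of $\cN$, the trace norm equals $|\langle U^\dagger V\Phi|VS_i\Phi\rangle|$. In the vector $VS_i\Phi$, system $i$ and the reference system of $\sigma$ are in the pure state $|\sigma\rangle$. The vector $U^\dagger V\Phi$ results from applying $\cN$ and then the recovery ``append $\Theta$, apply $U^\dagger$, and output system $i$.'' So the squared inner product is at most the entanglement fidelity of this recovery. This proves~\eqref{eq:swap}.

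Let $g$ be a circularly symmetric complex Gaussian vector with covariance $\sigma$. Put $G_j=\E\big[|g\rangle\langle g|^{\otimes j}\big]$ and $c_j=\tr\,G_j=\E\|g\|^{2j}\geq1$. By Wick's formula, $G_j$ is the sum of all permutation operators multiplied by $\sigma^{\otimes j}$. Therefore
$$G_{j+1}=\Big(I+\sum_{i=1}^jS_i\Big)(G_j\otimes\sigma),$$
and~\eqref{eq:swap} yields
$$\big\|\cN^{\otimes(j+1)}(G_{j+1})-\cN^{\otimes j}(G_j)\otimes\cN(\sigma)\big\|_1\leq juc_j.$$
Taking traces gives $c_{j+1}\leq(1+ju)c_j$, so $c_j\leq e^{j^2u/2}$. Summing the displayed inequality gives $\|\cN^{\otimes j}(G_j)-\cN(\sigma)^{\otimes j}\|_1=\mathcal O(k^2u)$ for $j\leq2k$. The pure state $\psi=|g\rangle\langle g|/\|g\|^2$ satisfies
$$\|G_j-\E\psi^{\otimes j}\|_1\leq\E\big|\|g\|^{2j}-1\big|\leq\sqrt{c_{2j}-1}.$$
We conclude that
\begin{align}\label{eq:flat}
\big\|\E\,\cN(\psi)^{\otimes j}-\cN(\sigma)^{\otimes j}\big\|_1=\mathcal O(k\sqrt u),\qquad j\leq2k.
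\end{align}

Let $\phi$ be an independent copy of $\psi$. Since $\|\sigma\|_2^2=c_2-1\leq u$, we have $\E|\langle\psi|\phi\rangle|\leq\|\E\psi\|_2\leq2\sqrt u$. Take $\alpha=\psi$, and let $\beta$ be a pure state orthogonal to $\psi$ and nearest to $\phi$. Then $\E\|\beta-\phi\|_1\leq4\sqrt u$. By~\eqref{eq:flat}, the average of~\eqref{eq:task} is within $\mathcal O(k\sqrt u)$ of $\cN(\sigma)^{\otimes3k}$, both for $\chi=\alpha$ and for $\chi=\beta$. The classifier distinguishes these two averages, so $k\sqrt u$ is at least a positive constant.

Thus $\min_\sigma\max_\cR F(\sigma,\cR)\geq s=c/k^4$. As $F$ is convex in $\sigma$ and affine in $\cR$, the minimax theorem gives one $\cR$ with $F(\sigma,\cR)\geq s$ for all $\sigma$. The vectors $(\tr(\sigma E_i))_i$ then form a compact convex set at distance at least $\sqrt s$ from the origin. By separation, there is a unit vector $(a_i)$ such that $E=\sum_ia_iE_i$ satisfies $\mathrm{Re}\,\tr(\sigma E)\geq\sqrt s$ for all $\sigma$. Hence $E$ is invertible and $\|\sqrt sE^{-1}\|\leq1$. Also $\cR\cN(\rho)\succeq E\rho E^\dagger$. Let $\cR_0$ be $\cR$ followed by any channel that has $\sqrt sE^{-1}$ as a Kraus operator.
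\end{proof}

In the rest of this section, $\poly$ means $(2kR/\epsilon)^{\mathcal O(1)}$. Let $\rho$ have rank at most $R$, and put
$$\tau=\cR_0\cN(\rho),\qquad\xi=\frac{\epsilon}{100k^2},\qquad\theta=\frac{s\xi^2}{8R},\qquad r=\lfloor1/\theta\rfloor+1.$$

\paragraph{A small subspace that nearly contains $\rho$.}
Divide $[\theta,2\theta]$ into $\lceil20/(\epsilon\theta)\rceil$ equal intervals and choose one at random. At most $1/\theta$ eigenvalues of $\tau$ are at least $\theta$. So with probability at least $1-\epsilon/20$, none lies in the interior of the chosen interval. Assume this from now on.

Let $0\leq\varphi\leq1$ be a cutoff that vanishes to the left of the interval and equals $1$ from its right end up to $1$. Then $\Pi=\varphi(\tau)$ is the projection onto a subspace $\mathcal V$ of dimension less than $r$, and $\Pi\tau\Pi\succeq\theta\Pi$. By Lemma~\ref{lem:weak}, $(I-\Pi)\rho(I-\Pi)$ has norm at most $2\theta/s$. Its rank is at most $R$, so its trace is at most $\xi^2/4$. By the gentle measurement lemma, the state $\rho_{\mathcal V}=\Pi\rho\Pi/\tr(\Pi\rho)$ satisfies
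\begin{align}\label{eq:inside}
\|\rho-\rho_{\mathcal V}\|_1\leq\xi.
\end{align}

Consider the state
$$\tau'=\Pi\tau\Pi+\big(1-\tr(\Pi\tau)\big)|\!\perp\rangle\langle\perp\!|$$
on $\bbC^D\oplus\bbC|\!\perp\rangle$. It has rank at most $r$. To prepare it, take a copy of $\tau$ as the probe, average the swap operator over further copies of $\tau$, apply the Kraus operator $\varphi(\bar S)$, and output $\perp$ on failure. By~\eqref{eq:average} and Lemma~\ref{lem:calculus}, error $\zeta$ in trace norm costs $\poly/\zeta^2$ copies. We treat the copies of $\tau'$ as exact for now.

\paragraph{Preparing states in the subspace.}
We do not know $\mathcal V$, but we can put coordinates on it with the random purification channel. (See~\cite{LT26} for a related dimension reduction.)

\begin{theorem}\label{thm:purif} \emph{\cite{TWZ25, PSTW25}}
For all $d,r,m$ there is a channel that maps $\tau'^{\otimes m}$ to $\E[J^{\otimes m}]$ for every state $\tau'$ on $\bbC^d$ of rank at most $r$. Here $J$ is a uniformly random purification of $\tau'$ on $\bbC^d\otimes\bbC^r$.
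\end{theorem}

So we may suppose that we hold copies of one fixed, unknown purification $J$ of $\tau'$. Let $\mathcal A$ be a $(\theta\xi/8)$-net, in operator norm, of the operators $0\preceq A\preceq I$ on $\bbC^r$ of rank at most $R$. We can take $\ln|\mathcal A|\leq r^2\ln(24/(\theta\xi))=\poly$.

For $A\in\mathcal A$, consider the following procedure on $T=\lceil(2/\theta)\ln(4/\xi)\rceil$ copies of $J$. On each copy, measure $\{A,I-A\}$ on $\bbC^r$ and test the first system for $\perp$. Output the first system of the earliest copy that gives $A$ and not $\perp$. If there is no such copy, declare failure and output a fixed state. Let $e_A$ be the probability of failure and $\sigma_A$ the output state. Then:
\begin{itemize}
\item[(a)] For each $A\in\mathcal A$ there is a state $\sigma_A^\circ$ on $\mathcal V$, of rank at most $R$, with $\|\sigma_A-\sigma_A^\circ\|_1\leq2e_A$.
\item[(b)] For each state $\sigma$ on $\mathcal V$ of rank at most $R$, there is $A\in\mathcal A$ with $e_A\leq\xi$ and $\|\sigma_A-\sigma\|_1\leq\xi$.
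\end{itemize}
For (a), take the output conditioned on success, or $\rho_{\mathcal V}$ if $e_A=1$. For (b), let $A_0=(\theta\tau^{-1/2}\sigma\tau^{-1/2})^{\mathsf T}$, with inverses taken on $\mathcal V$ and the transpose taken in the Schmidt bases of $J$. Then $0\preceq A_0\preceq I$, and the outcome $A_0$ produces the unnormalized state $\theta\sigma$. The nearest $A\in\mathcal A$ changes this by at most $\theta\xi/8$ in trace norm. Hence $\|\sigma_A^\circ-\sigma\|_1\leq\xi/4$ and $e_A\leq(1-\theta/2)^T\leq\xi/4$.

\paragraph{Searching for $\rho$.}
We use a minimum distance estimator, in the spirit of~\cite{Yatracos85}. Let $M$, with $\|M\|\leq1$, be the difference of the two measurement operators of the classifier. For arbitrary states $\alpha,\beta$ define the linear functional
$$\Lambda_{\alpha,\beta}(X)=\frac1k\sum_{i=1}^k\tr\Big[M\,\cN^{\otimes3k}\big(\alpha^{\otimes k}\otimes\beta^{\otimes k}\otimes\alpha^{\otimes(i-1)}\otimes X\otimes\beta^{\otimes(k-i)}\big)\Big].$$
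We have $|\Lambda_{\alpha,\beta}(X)|\leq\|X\|_1$. Changing $\alpha$ and $\beta$ by $\xi$ in trace norm changes $\Lambda_{\alpha,\beta}(X)$ by at most $3k\xi\|X\|_1$. If $\alpha,\beta$ are orthogonal and of rank at most $R$, the sum telescopes for $X=\alpha-\beta$ and gives $\Lambda_{\alpha,\beta}(\alpha-\beta)\geq2/(3k)$. Define
\begin{align}\label{eq:Delta}
\Delta(A)=\max_{B,B'\in\mathcal A}\Big\{\Lambda_{\sigma_B,\sigma_{B'}}(\sigma_A-\rho)+4e_A\Big\}.
\end{align}
By~\eqref{eq:inside} and (b) applied to $\rho_{\mathcal V}$, we have $\min_A\Delta(A)\leq6\xi$.

For the other direction, fix any $A\in\mathcal A$ and let $X=\sigma_A^\circ-\rho_{\mathcal V}$. The positive and negative parts of $X$ are supported in $\mathcal V$ and have rank at most $R$. Normalizing them gives states $\alpha,\beta$ with $X=\frac12\|X\|_1(\alpha-\beta)$, so that $\Lambda_{\alpha,\beta}(X)\geq\|X\|_1/(3k)$. (If $X=0$, take $\alpha=\beta=\rho_{\mathcal V}$.) By (a) and~\eqref{eq:inside}, $X$ is within $2e_A+\xi$ of $\sigma_A-\rho$. Approximating $\alpha$ and $\beta$ by (b), we find
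\begin{align}\label{eq:sound}
\Delta(A)\geq\frac{\|\sigma_A-\rho\|_1}{3k}-2(2e_A+\xi)-6k\xi+4e_A\geq\frac{\|\sigma_A-\rho\|_1}{3k}-8k\xi.
\end{align}

It remains to minimize $\Delta$. We can prepare $\sigma_A,\sigma_B,\sigma_{B'}$ from $J$, and we can apply $\cN$ ourselves. So the expression in braces in~\eqref{eq:Delta} is the expectation of an observable $G_{A,B,B'}$ in the state $\omega=J^{\otimes6kT}\otimes\cN(\rho)$. This observable has norm at most $6$ and depends on neither $J$ nor $\rho$.

For fixed $A$, apply Lemma~\ref{lem:search} to $\sum_{B,B'}|B,B'\rangle\langle B,B'|\otimes G_{A,B,B'}$, and measure this operator on the resulting probe and one more copy of $\omega$. This defines an observable $G_A$ on $\poly$ copies of $\omega$, of norm at most $6$, whose expectation lies in $[\Delta(A)-\xi/2,\Delta(A)]$. Now apply Lemma~\ref{lem:search} a second time, to $-\sum_A|A\rangle\langle A|\otimes G_A$. From $\poly$ copies of $\omega$ we obtain a random $A$ with
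$$\E\,\Delta(A)\leq\min_{A'}\Delta(A')+\xi\leq7\xi.$$
We output $\sigma_A$, prepared from fresh copies of $J$. By~\eqref{eq:sound}, $\E\|\sigma_A-\rho\|_1\leq45k^2\xi\leq\epsilon/2$.

The procedure uses $m'=\poly$ copies of $\tau'$. Preparing each with error $\epsilon/(10m')$ adds $\epsilon/10$ to the final error, and a bad choice of the interval adds at most another $\epsilon/10$. The total number of copies of $\cN(\rho)$ is $\poly$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:local}}

Put
$$\eta=1-p=e^{-t},\qquad\mu=\Big(\frac{1+\eta}2\Big)^n,\qquad\Gamma=\gamma^n=\mu\eta^{-2n},\qquad b=\frac{\eta t^2}{24}.$$
For $z\in\bbC$, let $\cD_z$ be the linear map that multiplies each Pauli string of weight $w$ by $z^w$. Thus $\cN=\cD_\eta$.

\paragraph{Lower bounds.}
Let $\alpha,\beta$ be the states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$. Then $\cN(\alpha)$ and $\cN(\beta)$ commute. They differ only by an exchange of the two eigenvalues $(w\pm\eta^n)/2$, where $w=\mu+(\frac{1-\eta}2)^n$. Their root fidelity is
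$$1-w+\sqrt{w^2-\eta^{2n}}\geq1-\eta^{2n}/w\geq1-1/\Gamma.$$
So $\frac12\|\cN(\alpha)^{\otimes m}-\cN(\beta)^{\otimes m}\|_1\leq\sqrt{2m/\Gamma}$. Both classification and recovery with $\epsilon\leq1/3$ require the left side to be at least $1/3$. This gives $m\geq\Gamma/18$.

\paragraph{Estimators from one copy.}
From now on $\omega=\cN(\rho)$ and the probe has $n$ qubits. Given an accuracy $0<\xi\leq1/2$, we write $\poly$ for a quantity at most $\xi^{-C}$, with $C$ depending only on $p$. We say that an operator $W$ on the probe and one copy has \emph{cost} $v$ if, for all $\rho$ and all $X\succeq0$ on the probe,
$$\av{W^\dagger XW}\preceq v\min\{\|X\|,\ \mu\,\tr X\}\,I.$$
Let $\Sigma=\sigma_x\otimes\sigma_x+\sigma_y\otimes\sigma_y+\sigma_z\otimes\sigma_z$, whose eigenvalues are $1$ and $-3$. Pairing the qubits of the probe with those of the copy, define $W_z=\big(\frac12(I+z\Sigma)\big)^{\otimes n}$. Then $\av{W_z}=\cD_{z\eta}(\rho)$.

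\begin{lemma}\label{lem:cost}
The operator $W_{1/\eta}$ has cost $\eta^{-2n}$. For real $u$, the operator $W_{e^{iu}}$ has cost $e^{n\eta u^2/4}$.
\end{lemma}

\begin{proof}
Let $\phi,\psi$ be pure states. We have $\tr(\psi\omega)=\tr[W_\eta(\psi\otimes\rho)]\leq\|W_\eta\|=\mu$, so $\|\omega\|\leq\mu$. With $B=\cD_z(|\psi\rangle\langle\phi|)$ and $|z|\geq1$, it follows that
$$\tr\big[\psi\av{W_z^\dagger\phi W_z}\big]=\tr(\omega B^\dagger B)\leq\mu\|B\|_2^2\leq\mu|z|^{2n}.$$
By linearity this gives the bound in terms of $\tr X$.

For the other bound it suffices to take $X=I$. Using $\Sigma^2=3I-2\Sigma$ we get
$$\tr\big[\psi\av{W_z^\dagger W_z}\big]=\tr\big[(a_0I+a_1\Sigma)^{\otimes n}\big(\psi\otimes\cD_{-1}(\rho)\big)\big],$$
where $a_0=(1+3|z|^2)/4$ and $a_1=\eta(|z|^2-\mathrm{Re}\,z)/2$. The operator $\cD_{-1}(\rho)=\sigma_y^{\otimes n}\rho^{\mathsf T}\sigma_y^{\otimes n}$ is a state. In both of our cases $0\leq a_1\leq a_0$, so the right side is at most $(a_0+a_1)^n$. For $z=1/\eta$ we have $a_0+a_1=(3+2\eta-\eta^2)/(4\eta^2)\leq\eta^{-2}$. For $z=e^{iu}$ we have $a_0+a_1=1+\eta(1-\cos u)/2\leq e^{\eta u^2/4}$.
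\end{proof}

The estimator $W_{1/\eta}$ is unbiased for $\rho$, but its cost exceeds $\Gamma$ by the exponential factor $1/\mu$. The next lemma locates a small subspace containing most of $\rho$ at a cost exponentially \emph{below} $\Gamma$. Complex interpolation plays a similar role in classical population recovery~\cite{PSW17}.

\begin{lemma}\label{lem:cheap}
There are a number $0<s\leq1$ with $1/s\leq\poly$, and a hermitian $W$ of cost $v\leq\poly\cdot\Gamma e^{-bn/2}$, such that for all $\rho$ the operator $Y=\av W$ satisfies
$$\|Y\|_2\leq2,\qquad s\rho\preceq Y+\theta I,\qquad\text{where }\theta=s\xi.$$
\end{lemma}

\begin{proof}
Let $x=4\ln(1/\xi)/(bn)$. If $x\geq1$, then $e^n\leq\poly$, and we take $W=W_{1/\eta}$ and $s=1$. Suppose that $x<1$. Let $a=(3t+b)/4$, $s=e^{-3txn/4}=\xi^{3t/b}$, and
$$U(z)=\exp\big(na(z-x)+nb(z^3-x^3)\big).$$
The function $U(z)\cD_{e^{-tz}}(\rho)$ is entire and bounded on the strip $0\leq\mathrm{Re}\,z\leq1$. So its value $\tau=\cD_{e^{-tx}}(\rho)$ at $z=x$ is its average against the harmonic measure $\pi$ at $x$. This is a probability measure on the two boundary lines, invariant under complex conjugation. Writing $z=1+iy$ on the right line, define the hermitian operator
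$$W=\int_{\mathrm{Re}\,z=1}U(z)\,W_{e^{-ity}}\,d\pi(z).$$
Then $Y=\av W$ is the contribution of the right line to $\tau$.

On the left line, $|U|\leq e^{-nax}=\theta$, and $\cD_{e^{-tz}}$ preserves the Hilbert--Schmidt norm. Hence $\|\tau-Y\|_2\leq\theta$. The map $\cD_{e^{-tx}}$ is a Pauli channel that applies the identity with probability $((1+3e^{-tx})/4)^n\geq s$. So $\tau$ is a state with $\tau\succeq s\rho$, and both claims about $Y$ follow.

On the right line, $|U|\leq e^{n(a+b-3by^2)}$, while the square root of the cost of $W_{e^{-ity}}$ is $e^{3bny^2}$. By the triangle inequality for $\|X^{1/2}W\|_\omega$, the operator $W$ has cost $e^{2n(a+b)}=e^{n(3t+5b)/2}$. Finally, $\gamma=e^{3t/2}\cosh(t/2)$ and
$$\ln\cosh(t/2)\geq\frac{t^2/8}{1+t^2/8}\geq\frac{e^{-t}t^2}8=3b.$$
So the cost is at most $\Gamma e^{-bn/2}$.
\end{proof}

We now use $Y$ as a filter that removes the excess variance of $W_{1/\eta}$.

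\begin{lemma}\label{lem:test}
There is a hermitian $H$ on the probe and $\poly\cdot\Gamma$ copies such that $\|H-\rho\|_\omega=\mathcal O(\sqrt\xi)$ for all $\rho$.
\end{lemma}

\begin{proof}
Let $\nu=e^{-bn/2}$ and $\ell=\lceil t/b\rceil$, so that $\nu^\ell\leq e^{-tn/2}\leq\mu$. On disjoint groups of copies, let $Y_1,\dots,Y_{2\ell}$ be averages of $\lceil v/\nu\rceil$ versions of $W$, and let $Z$ be an average of $\lceil\Gamma\rceil$ versions of $W_{1/\eta}$. By~\eqref{eq:average}, for $X\succeq0$,
\begin{align}
\av{Y_iXY_i}&\preceq YXY+\nu\min\{\|X\|,\ \mu\,\tr X\}I,\label{eq:Ystep}\\
\av{ZXZ}&\preceq\rho X\rho+\min\{\|X\|/\mu,\ \tr X\}I.\label{eq:Zstep}
\end{align}
Let $P=Y_1\cdots Y_\ell\,Z\,Y_{\ell+1}\cdots Y_{2\ell}$, so that $\av P=Y^\ell\rho Y^\ell$. We bound $\av{P^\dagger P}$ from the inside out.

Say that $X\succeq0$ has type $(c,d)$ if $X\preceq cI+B$ for some $B\succeq0$ with $\tr B\leq d$. Apply~\eqref{eq:Ystep} to $cI$ and $B$ separately, and use $\|Y\|_2\leq2$. This shows that $\av{Y_iXY_i}$ has type $(\nu(c+\mu d),\,4(c+d))$. Starting from $(1,0)$, induction gives $c+d\leq5^j$ and $c\leq\nu^j+5^j\mu$ after $j$ steps. After $\ell$ steps we thus have $c/\mu\leq1+5^\ell$, and~\eqref{eq:Zstep} gives an operator of norm at most $4\cdot5^\ell$. Each of the remaining $\ell$ steps multiplies the norm by at most $5$. Hence $\|P\|_\omega\leq2\cdot5^\ell$, and by symmetry the same holds for $P^\dagger$.

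It remains to remove the factors $Y^\ell$. Let $0\leq g\leq1$ be a cutoff that vanishes below $\theta$ and equals $1$ on $[2\theta,2]$, and let $\varphi(y)=g(y)/y^\ell$. Let $Q,Q'$ be versions of $\varphi(\bar W)$ on two fresh groups of $\poly\cdot\Gamma$ copies. By Lemma~\ref{lem:calculus} we can arrange that $E=\av QY^\ell$ satisfies $\|E-g(Y)\|\leq\xi$. The hermitian part $H_0$ of $QPQ'$ has
$$\av{H_0}=E\rho E^\dagger,\qquad\|H_0\|_\omega\leq2\cdot5^\ell\theta^{-2\ell}=\poly.$$
By Lemma~\ref{lem:cheap}, $(I-g(Y))\rho(I-g(Y))\preceq3\xi I$. So $\|\av{H_0}-\rho\|=\mathcal O(\sqrt\xi)$. Take $H$ to be an average of $\poly$ versions of $H_0$.
\end{proof}

\paragraph{Preparing a probe that covers $\rho$.}
Lemma~\ref{lem:test} lets us filter a probe, but we need a probe with substantial weight on $\rho$. A noisy copy will not do, since its weight can be exponentially small. We use Lemma~\ref{lem:search} with \emph{fermionic} probes, for which the exclusion principle forces a nearly optimal state to fill the whole relevant subspace.

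Let $\xi=\epsilon^2/25$, take $W,Y,s,\theta,v$ from Lemma~\ref{lem:cheap}, and put $r=\lceil4/\theta^2\rceil$. At most $r$ eigenvalues of $Y$ exceed $\theta$. Let $\mathcal F$ be the direct sum of the antisymmetric subspaces of $(\bbC^D)^{\otimes j}$ for $0\leq j\leq r$, where $D=2^n$. Then $\ln\dim\mathcal F=\mathcal O(rn)$. A state on $\mathcal F$ has a one-particle density matrix $G$, with $0\preceq G\preceq I$ and $\tr\,G\leq r$. The largest possible value of $\tr[G(Y-\theta I)]$ is $\tr(Y-\theta I)_+$, attained by the Slater determinant of the eigenvectors with eigenvalue above $\theta$.

Let $\varphi$ be a cutoff with $\varphi(y)=y-\theta$ on $[-2,2]$ and $|\varphi|\leq4$. By Lemma~\ref{lem:calculus}, an average $\bar W$ over $\poly\cdot v$ copies gives $\|\av{\varphi(\bar W)}-(Y-\theta I)\|\leq\theta/(4r)$. The sum of $\varphi(\bar W)$ over the particles, all using the same copies, is an operator of norm at most $4r$ with probe space $\mathcal F$. Applying Lemma~\ref{lem:search} to it, we prepare a state with
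$$\tr[G(Y-\theta I)]\geq\tr(Y-\theta I)_+-\theta.$$
This uses $\poly\cdot nv\leq\poly\cdot\Gamma$ copies, because $ne^{-bn/2}\leq2/b$. The last display implies $\tr[(I-G)(Y-\theta I)_+]\leq\theta$. Since $s\rho\preceq(Y-\theta I)_++2\theta I$, we get
\begin{align}\label{eq:cover}
\big\|\sqrt\rho\,(I-G)\sqrt\rho\big\|=\big\|(I-G)^{1/2}\rho\,(I-G)^{1/2}\big\|\leq3\xi.
\end{align}

\paragraph{The recovery channel.}
Measure the number of particles, choose $i\in\{1,\dots,r\}$ at random, and keep particle $i$ if it exists. This gives the unnormalized state $G/r$. Now take a new cutoff $|\varphi|\leq1$ with $0\leq2\varphi(y)\leq\sqrt y$ on $[0,1]$ and $2\varphi(y)=\sqrt y$ on $[\xi,1]$. Put $\rho'=4\varphi(\rho)G\varphi(\rho)$. By~\eqref{eq:cover} we have $0\preceq\rho-\rho'\preceq4\xi I$, and therefore $\|\rho-\rho'\|_2\leq2\sqrt\xi$.

Take $H$ from Lemma~\ref{lem:test} with a polynomially smaller accuracy parameter, and apply the Kraus operator $\varphi(H)$ to the particle. Call this whole experiment a trial. By Lemma~\ref{lem:calculus}, a trial with $\poly\cdot\Gamma$ copies has an unnormalized successful output $\sigma$ with $\|4r\sigma-\rho'\|_1\leq\xi$.

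Run $T=\lceil(2r/\xi)^2\rceil$ independent trials, and let $T'$ be the number of successes. With probability $\min\{1,4rT'/T\}$ return the first successful output, and otherwise return $I/D$. The result is $\rho''+(1-\tr\rho'')I/D$, where $\rho''$ is a multiple of $\sigma$. The variable $4rT'/T$ has mean $4r\,\tr\,\sigma\leq1+\xi$ and standard deviation at most $\xi$. Hence $\|\rho''-4r\sigma\|_1\leq2\xi$. The difference between the result and $\rho$ is the traceless part of $\rho''-\rho$, so its Hilbert--Schmidt norm is at most
$$\|\rho''-\rho\|_2\leq2\sqrt\xi+3\xi\leq\epsilon.$$
The total number of copies is $\poly\cdot\Gamma$. \hfill$\Box$

\section{Proof of Corollary~\ref{cor:kernel}}

Replacing two states by recovered copies with Hilbert--Schmidt error $\zeta/4$ changes their overlap by at most $\zeta/2$. So SWAP-tests on recovered copies estimate any overlap in~\eqref{eq:h} within $\zeta$, with failure probability $\delta'$, after $\mathcal O(\zeta^{-2}\log(1/\delta'))$ repetitions.

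If $N\zeta\leq\lambda/2$, the estimated kernel matrix $\widehat K$ satisfies
$$\|(\widehat K+\lambda I)^{-1}\|\leq\frac2\lambda,\qquad\big\|(\widehat K+\lambda I)^{-1}-(K+\lambda I)^{-1}\big\|\leq\frac{2N\zeta}{\lambda^2}.$$
The prediction~\eqref{eq:h} then changes by at most $2N\zeta/\lambda+2N^2\zeta/\lambda^2$. This is at most $N^{-1/2}$ for a suitable $1/\zeta=\poly(N,1/\lambda)$. Choose the numbers of repetitions so that training fails with probability at most $\delta/2$, and each prediction with probability at most $N^{-1/2}$. The added error $\mathcal O(N^{-1/2})$ is absorbed in~\eqref{eq:gen}. Parts (i) and (ii) now follow from Theorems~\ref{thm:huang}, \ref{thm:main} and~\ref{thm:local}.

For (iii), suppose that the learner uses at most $k$ copies. Given~\eqref{eq:task}, simulate its training set with the first two groups of copies and its test point with the third. Output the sign of the prediction. A wrong sign means an error of at least $1$. So the sign is wrong with probability at most $1/6$ on average over the two values of $\chi$, and at most $1/3$ for each. Thus $k\geq k_R(\cN)$. \hfill$\Box$

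\begin{remark}
Unlike the algorithm of~\cite{Beigi22}, our procedures use a description of the noise. They also rely on minimax arguments, and we make no claim about their gate complexity. The exponents $C$ and $C_p$ given by the proofs are large, and our $C_p$ is unbounded as $p$ approaches $0$ or $1$. Finding the best exponent in Theorem~\ref{thm:main}, and deciding whether an efficient classifier always yields an efficient recovery, remain open.
\end{remark}

\end{document}
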